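# Achieving Minimax Regret for Causal Bandits with Low Reward Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal bandit can pool its observations by the parents of the reward, which take $p$ joint values, or by a smallest d-separation set, which takes $w\le p$ values. Huang, Zhang and Wu chose the latter and obtained regret $\tilde O(\sqrt{wT})$. We determine how far this can be improved when the reward is determined, or nearly determined, by its parents. For deterministic rewards and long horizons, the minimax regret on **every** causal graph is
$$\Theta\big(\min\{p,\ \sqrt{wp\log T}\}\big),$$
with constants that depend only on the number of nodes. The cost of learning is thus the geometric mean of the two domain sizes. We extend this characterization to all noise levels, up to a logarithmic factor. Under counterfactual fairness the same geometric mean appears: with deterministic rewards, the minimax regret is $\tilde\Theta\big((wp)^{1/4}\sqrt T\big)$.

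## 1 Introduction

In online recommendation, the reward of an item is random for two reasons. The intermediate features between the item and the reward are random, and the reward has noise of its own. The first kind of randomness is observed, and causal bandit models usually take its law to be known. Standard regret bounds charge for both kinds at the same rate.

Lu et al. [2] proposed C-UCB, which estimates the mean reward for each of the $p$ values of the reward's parents and has regret $\tilde O(\sqrt{pT})$. Huang, Zhang and Wu [1] replaced the parents by a d-separation set of minimum domain size $w$. Their D-UCB has regret $\tilde O(\sqrt{wT})$, and they state the same rate for its counterfactually fair version, F-UCB. This replacement has a cost, because the variation of the discarded parents becomes noise. In both experiments of [1], for instance, the reward is a function of its parents plus a small Gaussian term.

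Later work refines the factor in front of $\sqrt T$ [4, 5, 6, 8]. For a deterministic reward one can also memorize the reward table, which gives regret $p$. We show that the better of these two guarantees can be polynomially far from optimal.

1. We give an algorithm that predicts the reward from its parents and explores on the d-separation set. For deterministic rewards its regret is at most $\min\{p,\sqrt{2wp\ln T}\}+2$ (Theorem 1).
2. We prove a matching lower bound on every graph, including the factor $\sqrt{\ln T}$ (Theorem 2). Both theorems also cover noisy rewards.
3. For deterministic rewards, we determine the regret under counterfactual fairness up to a factor $(\ln T)^{1/4}$ (Theorems 3 and 4). The rate stated for F-UCB is unattainable even in this case. It becomes correct when $w$ is replaced by $\sqrt{wp}$.

## 2 Background

We use Markovian structural causal models [20], in which each node is a function of its parents and its own independent noise.

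**Definition 1 (d-Separation).** A path is *active* given $\mathbf W$ if none of its interior non-colliders is in $\mathbf W$, and each of its colliders is in $\mathbf W$ or has a descendant there. Two sets are *d-separated* by $\mathbf W$ if no active path joins them. They are then conditionally independent given $\mathbf W$.

We use three standard tools.

* **Menger's theorem.** Give the vertices of a graph or digraph integer capacities. The largest number of paths between two vertex sets that respects the capacities, with repetitions allowed, equals the least total capacity of a set meeting all such paths.
* **Bernstein's inequality.** A sum of independent $[0,1]$-valued variables with total variance at most $v$ deviates from its mean by more than $\sqrt{2v\iota}+\iota$ with probability at most $2e^{-\iota}$.
* **Change of measure.** Data processing gives $\mathrm{KL}(P\|P')\ge P(F)\ln(1/P'(F))-\ln2$ for every event $F$. Hence
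$$P(F)\ge\tfrac12\quad\Longrightarrow\quad P'(F)\ge\tfrac14e^{-2\mathrm{KL}(P\|P')}.\tag{1}$$
For Bernoulli laws, $\mathrm{KL}(a\|b)\le(a-b)^2/(b(1-b))$.

## 3 Achieving Minimax Regret in Causal Bandits

### 3.1 Modeling Reward Noise

The causal graph $\mathcal G$ has user features $\mathbf X$, arm features $\mathbf A$, intermediate features $\mathbf I$, and a reward $R$ with no children. We call the nodes of $\mathbf X\cup\mathbf A$ *inputs* and those of $\mathbf I$ *mediators*. Parents of user features are user features. The arm features are set by the learner, and at least one is an ancestor of $R$.

There are $N$ nodes other than $R$, and node $v$ takes $d_v\ge2$ values. As in [1], $|\mathbf V|=\prod_{v\in\mathbf V}d_v$ is the domain size of a set of nodes. A *separator* is a set $\mathbf W\subseteq\mathbf X\cup\mathbf A\cup\mathbf I$ that d-separates $R$ from $(\mathbf X\cup\mathbf A)\setminus\mathbf W$. Write $Y=Pa(R)$, and define:

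* $p=|Y|$, $K=|\mathbf A|$ and $D=|\mathbf X\cup\mathbf A\cup\mathbf I|$;
* $w$, the least domain size of a separator;
* $c$, the least domain size of a set of non-reward nodes meeting every directed path from an input to $R$.

Then $c\le w\le p$.

In round $t$, a profile $x_t$ is drawn independently. The learner sees it, picks an arm $a_t$, and observes the mediators and the reward $R_t\in[0,1]$. The conditional laws of all nodes other than $R$ are known. Let $f(y)=\mathbb E[R\mid Y=y]$ and $\mu(x,a)=\sum_yP(y|x,a)f(y)$. The regret over $T\ge2$ rounds is
$$\mathcal R_T=\mathbb E\sum_{t=1}^T\Big(\max_a\mu(x_t,a)-\mu(x_t,a_t)\Big).$$

**Definition 2 (Noise level).** The reward has noise level $\sigma\in[0,1]$ if, for each $y$, its law given $Y=y$ is supported in an interval of length $\sigma$.

Thus $\sigma=1$ is no restriction, and $\sigma=0$ means $R=f(Y)$ with $f$ unknown. The minimax regret is
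$$\mathcal R^*_T(\mathcal G,\sigma)=\sup_{\text{known laws}}\ \inf_{\text{algorithms}}\ \sup_{\text{rewards of noise level }\sigma}\mathcal R_T .$$

### 3.2 DC-FTRL Algorithm

Fix a separator $\mathbf W$ with $|\mathbf W|=w$, and index its values by $i$. The algorithm relies on two facts, proved in Appendix A.

**Lemma 1.** (a) There is a kernel $Q$ such that $P(i,y|x,a)=P(i|x,a)\,Q(y|i)$. (b) $\sum_y\max_{x,a}P(y|x,a)\le c$.

A policy $\pi(a|x)$ induces the laws
$$\omega_\pi(i)=\sum_{x,a}P(x)\pi(a|x)P(i|x,a),\qquad \nu_\pi(y)=\sum_i\omega_\pi(i)Q(y|i),$$
and has value $\langle\nu_\pi,f\rangle$. We discard all $x$, $i$ and $y$ that have probability zero under the uniform policy.

Call $y$ *new* in round $t$ if it has not occurred before. Let $\hat f_t(y)=1$ if $y$ is new. Otherwise let $\hat f_t(y)=\min\{1,R'+\sigma\}$, where $R'$ is the first reward seen with $y$. The residual $\ell_t=\hat f_t(Y_t)-R_t$ lies in $[0,1]$, and it is at most $2\sigma$ unless $Y_t$ is new. We estimate the value of $\pi$ by
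$$\hat\mu_t(\pi)=\langle\nu_\pi,\hat f_t\rangle-\ell_t\,\chi_t(\pi),\qquad
\chi_t(\pi)=\begin{cases}\omega_\pi(\mathbf W_t)/\omega_{\pi_t}(\mathbf W_t)&\text{if $Y_t$ is new},\\[2pt] \nu_\pi(Y_t)/\nu_{\pi_t}(Y_t)&\text{otherwise.}\end{cases}\tag{2}$$
Large residuals are thus pooled by the separator, as in D-UCB. Small ones are pooled by the parents, as in C-UCB. The regularizer has one term for each case:
$$\Psi(\pi)=-\beta\sum_i\ln\omega_\pi(i)+\alpha\sum_{x,a}P(x)\,\pi(a|x)\ln\pi(a|x).$$

> **Algorithm 1 (DC-FTRL: follow the regularized leader at two levels).**
> 1. Find a separator $\mathbf W$ with $|\mathbf W|=w$.
> 2. Set $\alpha=\sigma\sqrt{2cT/\ln K}+1/\ln K$. Set $\beta=\sqrt{p/(2w\ln T)}$ if $p>2w\ln T$, and $\beta=0$ otherwise.
> 3. For $t=1,\dots,T$:
>    * Let $\pi_t$ maximize $\sum_{s<t}\hat\mu_s(\pi)+\langle\nu_\pi,\hat f_t\rangle-\Psi(\pi)$.
>    * Draw $a_t\sim\pi_t(\cdot|x_t)$, observe $(\mathbf W_t,Y_t,R_t)$, and form $\hat\mu_t$ by (2).

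**Theorem 1 (Regret bound of DC-FTRL).** *For every graph and every reward of noise level $\sigma$,*
$$\mathcal R_T\le\min\big\{p,\sqrt{2wp\ln T}\big\}+\sigma\sqrt{8cT\ln K}+2 .$$

*Proof Sketch.* Both ratios in (2) give unbiased estimates. At most $p$ rounds have a new $Y_t$. The logarithmic barrier limits the cost of each to $1/(2\beta)$, at a total price of $\beta w\ln T$. The entropy term handles all other rounds. Appendix B gives the proof. ∎

DC-FTRL uses the law of the profiles, which D-UCB does not need. Up to logarithms, the geometric mean is attainable without that law.

**Proposition 1.** *A variant of D-UCB that uses only $P(i|x,a)$, $Q$ and $\sigma$ has regret $O\big((\sqrt{wp}+\sigma\sqrt{wT})\ln^2(wT)\big)$ for every sequence of profiles.*

Appendix C gives the variant and the proof.

### 3.3 Lower Bound on Every Graph

The lower bound rounds the domain sizes down to powers of a common base. The loss from rounding is
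$$\lambda=\max_{r\in\{2,3,\dots\}}\ \prod_{v\ne R}\frac{r^{\lfloor\log_r(d_v-1)\rfloor}}{d_v}.$$
Taking $r=2$ shows that $\lambda\ge2^{-N}$. If all domains have the same size $q\ge\max\{3,N\}$, then $r=q-1$ gives $\lambda\ge1/4$.

**Theorem 2 (Minimax lower bound).** *For every graph, every $\sigma\in[0,1]$ and every $T\ge16D$,*
$$\mathcal R_T^*(\mathcal G,\sigma)\ \ge\ 2^{-10}\lambda\,\max\Big\{\min\big\{p,\sqrt{wp\ln(T/D)}\big\},\ \sigma\sqrt{cT}\Big\}.$$

*Proof Sketch.* Menger's theorem gives paths from the inputs to $Y$ with room for about $w$ different messages. These paths may run against the edges or through colliders, so a message cannot simply be copied along them. Instead, each mediator guesses the message, and a wrong guess raises an error symbol that reaches $Y$.

The rounds without an error simulate about $w$ arms, each with about $p/w$ unknown rewards of its own. Such rounds may be rare. This shrinks the gaps and slows learning by the same factor, so the regret is unchanged. Appendix D gives the proof. ∎

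**Corollary 1.** *Let $\Gamma_T=\min\{p,\sqrt{wp\ln T}\}$. For every graph and every $T\ge16D^2$,*
$$2^{-11}\lambda\,\Gamma_T\ \le\ \mathcal R^*_T(\mathcal G,0)\ \le\ \sqrt2\,\Gamma_T+2 .$$
*For general $\sigma$, the minimax regret is $\Gamma_T+\sigma\sqrt{cT}$, up to constants depending on $N$ and a factor $\sqrt{\ln K}$ in the second term.*

This follows from Theorems 1 and 2, because $\ln(T/D)\ge\frac12\ln T$.

### 3.4 Counterfactual Fairness

In this section $\sigma=0$. Let $S\in\mathbf X$ be a binary sensitive attribute with no descendants in $\mathbf X$, which is the identifiable case of [1]. Let $\bar x$ be the profile $x$ with $S$ flipped. The counterfactual discrepancy of a policy is
$$\Delta(x,\pi)=\sum_a\pi(a|x)\big(\mu(x,a)-\mu(\bar x,a)\big).$$
Fix $0<\gamma\le\tau\le1$ and $0<\rho\le1$. The learner is given a safe policy $\pi_0$ with $|\Delta(x,\pi_0)|\le\tau-\gamma$ for all $x$. We assume $P(\bar x)\ge\rho P(x)$ for all $x$.

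**Definition 3.** An algorithm is *fair* if, on every such instance, with probability at least $1-1/T$ it has $|\Delta(x_t,\pi_t)|\le\tau$ in all rounds. Its *fair regret* is its expected regret against the best randomized policy $\pi^*$ with $|\Delta(x,\pi^*)|\le\tau$ for all $x$.

Let $\theta_i=\sum_yQ(y|i)f(y)$, so that $\mu(x,a)=\sum_iP(i|x,a)\theta_i$. Given estimates $\hat\theta_i$ with confidence radii $\delta_i$, let $\hat\mu(x,\pi)$ and $\hat\Delta(x,\pi)$ be the plug-in reward and discrepancy. Put
$$\delta(x,\pi)=\sum_{a,i}\pi(a|x)\big(P(i|x,a)+P(i|\bar x,a)\big)\delta_i .$$

> **Algorithm 2 (Fair exploration at two levels).**
> 1. Let $\pi^Y$ maximize $\sum_y\ln\nu_\pi(y)$. Play $(1-\gamma)\pi_0+\gamma\pi^Y$ for $n$ rounds.
> 2. Let $\pi^W$ maximize $\sum_i\ln\omega_\pi(i)$. Play $(1-\gamma)\pi_0+\gamma\pi^W$ for $n$ rounds.
> 3. Compute $\hat\theta_i$ and $\delta_i$ as in Appendix E.
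> 4. For each later profile $x$, play $(1-\kappa)\pi+\kappa\pi_0$. Here $\pi$ and $\kappa\in[0,1]$ maximize $(1-\kappa)(\hat\mu(x,\pi)-\delta(x,\pi))$ subject to
> $$(1-\kappa)\big(|\hat\Delta(x,\pi)|+\delta(x,\pi)\big)+\kappa(\tau-\gamma)\le\tau .$$

**Theorem 3 (Fair upper bound).** *For $T\ge2w$ and a suitable $n$, Algorithm 2 is fair. Its fair regret is at most $17\gamma^{-1}\sqrt{T\,\Gamma_T/\rho}+3$.*

*Proof Sketch.* After Step 1, the unseen values of $Y$ have probability of order $p/n$. Step 2 estimates only their contribution, with error of order $\Gamma_T/n$. We then balance $n$ against $T\Gamma_T/n$. Appendix E gives the proof. ∎

**Theorem 4 (Fair lower bound).** *Let $\mathcal G$ be any graph in which $S$, some arm feature and some mediator are parents of $R$. Let $\tau=\gamma=1/4$, $\rho=1$ and $T\ge128D^2$. There are known laws under which every fair algorithm has, for some deterministic reward, fair regret at least*
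$$2^{-12-N/2}\,(wp)^{1/4}\sqrt T-1 .$$

*Proof Sketch.* We place the hard instance of Theorem 2 on arms that are bad for one group and good for the other. The second group can receive these arms more often only after they have been tested on the first. Appendix F gives the proof. ∎

**Remark.** Suppose the graph consists of $R$ and three parents: $S$, a binary arm feature, and a mediator with a large domain. Then $w=4$, yet at $T=128D^2$ the lower bound has order $T^{5/8}$. So no fair algorithm meets the bound $\tilde O(\sqrt{wT}/\gamma)$ of [1, Theorem 3], even with deterministic rewards and equally frequent groups. The unconstrained benchmark used there can only increase the regret.

## 4 Examples

**Binary features.** Let $R$ have $n$ binary arm features and $N-n$ binary mediators as parents, with no other nodes or edges. Then $w=2^n$ and $p=D=2^N$. Take the mediators uniform and use one arm as the null arm. This is a block instance in the sense of Appendix D, with $k=2^n-1$, $m=2^{N-n}$ and $\eta=1$.

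Lemmas 3 and 4 therefore apply without the factor $\lambda$. At $T=16\cdot4^N$ the minimax regret for deterministic rewards is $\Theta(\min\{2^N,\sqrt N\,2^{(n+N)/2}\})$, with absolute constants. Both $\sqrt{wT}$ and $p$ are at least $2^N$. For fixed $n$, the optimum is roughly the square root of the better earlier guarantee.

**Discarding the parents.** Consider $A\to M\to R$ with $d_A=w$ and $d_M=2w$. Each arm produces one of two values of its own, with probabilities $\frac12\pm\epsilon$. The two values have rewards $0$ and $1$ in an unknown order, except that one reference arm always pays $\frac12$.

The minimum separator is $\{A\}$. A learner that records only the separator and the reward, as D-UCB does, faces the Bernoulli instance at the end of Appendix D. For a suitable $\epsilon$ and $T\ge16w$, its regret is $\Omega(\sqrt{wT})$. Theorem 1 gives at most $2w+2$.

**A collider.** Consider $A\to C\leftarrow M$ and $C\to R\leftarrow M$, with $C$ binary and $d_A=d_M=q$. Here $c=2$, $w=q$, $p=2q$ and $D=2q^2$. Although the arm acts on the reward through one bit, the minimax regret for deterministic rewards is $\Theta(q)$ once $T\ge16D$.

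By Lemma 1(b) and [4], regret $O(\sqrt{T\ln q})$ is attainable at every horizon. So the threshold $T\ge16D$ in Theorem 2 cannot in general be lowered by more than a logarithmic factor.

## 5 Related Work

**Causal Bandits.** The model originates in [3], and [1, 2, 7] bound the regret by the size of one separating set. McMahan and Streeter [4] introduced the quantity in Lemma 1(b), and our treatment of small residuals is the corresponding EXP4 calculation. Eldowa et al. [5] sharpen that quantity to a $\chi^2$-capacity, and Liu et al. [8] use the rank of the kernel. Drazkowski et al. [6] remove logarithmic factors and obtain gap-dependent bounds by regularizing on both arms and mediators. The worst-case bounds in these works grow as $\sqrt T$ at every noise level.

**Variance Reduction.** Estimator (2) is of doubly robust type [11], and Saito et al. [12] combine regression with coarse importance weights for offline evaluation. Our analysis builds on optimistic regularization [9] and on Wei and Luo [10], who use a logarithmic barrier to bound regret by squared prediction errors. Control variates and variance-dependent regret are studied in [13, 14]. What we add is the division of residuals between two levels of the graph, and the proof that the resulting rate is optimal on each graph.

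**Lower Bounds.** The reduction of d-separation to vertex cuts is classical [15, 22]. Guessing a message and keeping only the consistent rounds resembles post-selection along disjoint paths in tensor networks [16]. The change of measure follows Lai and Robbins [17].

**Fair Machine Learning.** Huh et al. [19] prove $T^{2/3}$ rates for counterfactually fair logistic bandits with Bernoulli rewards. Their lower bounds also rest on costly informative actions. We treat deterministic rewards, for which the rate is $\sqrt T$, and identify its dependence on the graph. Mixing with a safe policy follows [18], and the designs in Algorithm 2 are of Kiefer–Wolfowitz type [21].

## 6 Conclusions

With little reward noise, a causal bandit should use both the smallest separator and the parents of the reward. Their geometric mean determines the minimax regret, with or without counterfactual fairness.

Our general lower bounds need long horizons and lose the factor $\lambda$, so they say little about arbitrary large graphs with small domains. Gaps of $\sqrt{\ln K}$ in the noise term and $(\ln T)^{1/4}$ under fairness remain. We do not claim that the dependence on $\gamma$ and $\rho$ is optimal.

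## Appendix A. Graph Facts

Suppose an active path joins an input outside $\mathbf W$ to $R$. The edge after its last input points away from that input. So that input is the starting point or a non-collider, and it lies outside $\mathbf W$. Therefore:

$(\ast)$ $\mathbf W$ fails to be a separator exactly when some active path from an input outside $\mathbf W$ to $R$ has only mediators in its interior.

In particular, edges between inputs do not affect which sets are separators.

*Proof of Lemma 1.* (a) Delete the edges between inputs and make the inputs independent and uniform. This leaves $P(\cdot|x,a)$ unchanged. A parent $u\notin\mathbf W$ of $R$ cannot be an input. An active path from an input outside $\mathbf W$ to $u$ cannot pass through the childless node $R$, so it would extend by $u\to R$ to an active path. Hence $\mathbf W$ d-separates $Y\setminus\mathbf W$ from the remaining inputs, and we take $Q(y|i)=P(y|i)$.

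(b) Let $\mathbf C$ attain $c$, and let $U$ collect the noises of the mediators. By induction in topological order, a node is a function of $(\mathbf C,U)$ whenever every directed path from an input to it meets $\mathbf C$. Thus $Y=g(\mathbf C,U)$ for a fixed function $g$. It follows that $P(y|x,a)\le\sum_zP(g(z,U)=y)$, where $z$ ranges over the $c$ values of $\mathbf C$. Summing over $y$ proves the claim. ∎

## Appendix B. Regret Bound of DC-FTRL

Since $\alpha>0$ and the entropy has infinite slope at the boundary, each $\pi_t$ has full support. So (2) is well defined, $\chi_t$ is linear and nonnegative, and $\chi_t(\pi_t)=1$.

**Unbiasedness.** Given the past, $(\mathbf W_t,Y_t)$ has law $\omega_{\pi_t}(i)Q(y|i)$. In both cases of (2), the conditional mean of $\chi_t(\pi)\mathbf 1\{Y_t=y\}$ is therefore $\nu_\pi(y)$. Given also $(\mathbf W_t,Y_t)=(i,y)$, the mean of $\ell_t$ is $\hat f_t(y)-f(y)$. Hence $\hat\mu_t(\pi)$ has conditional mean $\langle\nu_\pi,f\rangle$ for every $\pi$ determined by the past.

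**Decomposition.** With $h(s)=s-1-\ln s\ge0$, the Bregman divergence of $\Psi$ is
$$B(\pi,\pi')=\beta\sum_ih\Big(\frac{\omega_\pi(i)}{\omega_{\pi'}(i)}\Big)+\alpha\sum_xP(x)\,\mathrm{KL}\big(\pi(\cdot|x)\,\|\,\pi'(\cdot|x)\big).$$
Let $G_t=\sum_{s\le t}\hat\mu_s-\Psi$. The policy $\pi_t$ maximizes $G_t+\ell_t\chi_t$, which is a linear function minus $\Psi$. First-order optimality gives
$$G_t(\pi)+\ell_t\chi_t(\pi)\le G_t(\pi_t)+\ell_t-B(\pi,\pi_t).$$
Put $z_t=\sup_\pi\{\ell_t(1-\chi_t(\pi))-B(\pi,\pi_t)\}$. Then $\max G_t\le\max G_{t-1}+\hat\mu_t(\pi_t)+z_t$. Summing over $t$, for every policy $u$,
$$\sum_t\big(\hat\mu_t(u)-\hat\mu_t(\pi_t)\big)\le\Psi(u)-\min\Psi+\sum_tz_t.\tag{3}$$

**Rounds with a new $Y_t$.** Always $z_t\le\ell_t\le1$. If $\beta>0$, keep only the term $i=\mathbf W_t$ of $B$. Since $h(s)\ge(1-s)^2/2$ for $0<s\le1$,
$$z_t\le\sup_{s>0}\{\ell_t(1-s)-\beta h(s)\}\le\frac1{2\beta}.$$
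There are at most $p$ such rounds.

**Other rounds.** Here $\ell_t\chi_t(\pi)=\sum_{x,a}P(x)\pi(a|x)g(x,a)$, where $g(x,a)=\ell_tP(Y_t|x,a)/\nu_{\pi_t}(Y_t)\ge0$. For a distribution $q$ and a vector $g\ge0$,
$$\sup_{q'}\{\langle q-q',g\rangle-\alpha\,\mathrm{KL}(q'\|q)\}=\langle q,g\rangle+\alpha\ln\langle q,e^{-g/\alpha}\rangle\le\frac{\langle q,g^2\rangle}{2\alpha}.$$
Apply this for each $x$ and use $\ell_t\le2\sigma$:
$$z_t\le\frac{2\sigma^2}{\alpha}\cdot\frac{\sum_{x,a}P(x)\pi_t(a|x)P(Y_t|x,a)^2}{\nu_{\pi_t}(Y_t)^2}\le\frac{2\sigma^2}{\alpha}\cdot\frac{\max_{x,a}P(Y_t|x,a)}{\nu_{\pi_t}(Y_t)}.$$
By Lemma 1(b), the right side has expectation at most $2\sigma^2c/\alpha$.

**Conclusion.** Let $\pi^\circ$ minimize $\Psi$, let $\pi^*$ be optimal, and take $u=(1-1/T)\pi^*+\pi^\circ/T$. Then $\omega_u\ge\omega_{\pi^\circ}/T$, so $\Psi(u)-\min\Psi\le\beta w\ln T+\alpha\ln K$. Taking expectations in (3),
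$$\mathcal R_T\le1+\beta w\ln T+p\min\Big\{1,\frac1{2\beta}\Big\}+\alpha\ln K+\frac{2\sigma^2cT}{\alpha}.$$
The stated values of $\alpha$ and $\beta$ give Theorem 1. ∎

## Appendix C. Arbitrary Sequences of Profiles

Let $\iota=\ln(2wT^2)$ and $\theta_i=\langle Q(\cdot|i),f\rangle$. Consider the $n_i$ past rounds with $\mathbf W_t=i$. Over these rounds, let $\hat\theta_i$ be the average of $\langle Q(\cdot|i),\hat f_t\rangle-\ell_t$, and let $\Sigma_i$ be the sum of $\ell_t^2$. Both are $0$ if $n_i=0$. Put
$$\delta_i=\frac{3\sqrt{\iota\Sigma_i}+4\iota}{\max\{1,n_i\}},$$
and play an arm maximizing $\sum_iP(i|x_t,a)(\hat\theta_i+\delta_i)$.

Given the past, $(x_t,a_t)$ and $\mathbf W_t=i$, the residual has mean $\bar\ell_t=\langle Q(\cdot|i),\hat f_t\rangle-\theta_i$. We have $e^{s-s^2}\le1+s$ for $s\ge-\frac12$. So for $|\kappa|\le\frac12$, the process $\exp(\kappa\sum(\ell_t-\bar\ell_t)-\kappa^2\Sigma_i)$, summed over visits to $i$, is a supermartingale.

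Apply Ville's maximal inequality for all $i$ and all $\kappa=\pm2^{-j}$ with $1\le j\le T$. With probability at least $1-1/T$, at all times,
$$n_i|\hat\theta_i-\theta_i|\le\min_{j}\big(2^{-j}\Sigma_i+2^j\iota\big)\le3\sqrt{\iota\Sigma_i}+4\iota.$$
For the last step, take $j=1$ if $\Sigma_i\le4\iota$. Otherwise take $2^{-j}$ between $\frac12\sqrt{\iota/\Sigma_i}$ and $\sqrt{\iota/\Sigma_i}$.

On this event, the regret of round $t$ is at most $2\sum_iP(i|x_t,a_t)\delta_i$, which is the conditional mean of $2\delta_{\mathbf W_t}$. Summing over the visits to each $i$, and using the final values of $\Sigma_i$,
$$\mathcal R_T\le1+2(2+\ln T)\,\mathbb E\sum_i\big(3\sqrt{\iota\Sigma_i}+4\iota\big).$$
Finally, $\sum_i\Sigma_i\le p+4\sigma^2T$ and $w\le\sqrt{wp}$. Cauchy–Schwarz gives Proposition 1. ∎

## Appendix D. Minimax Lower Bound

### D.1 Embedding a hard instance in the graph

A choice of known laws is a *block instance* with parameters $(k_1,k_2,m,\eta)$ if the following hold.

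* Each profile has a *type* $j\in[k_1]$, and the type is uniformly distributed.
* Each arm is either *null* or has a *class* $l\in[k_2]$, and every class occurs.
* There are $k=k_1k_2$ disjoint sets $\mathcal Y_{jl}$, called *blocks*, each containing $m$ values of $Y$.
* For type $j$ and class $l$, with probability $\eta$ the value $Y$ is uniform on $\mathcal Y_{jl}$. Otherwise, and always for a null arm, $Y$ lies in no block.

**Lemma 2.** *Fix integers $r\ge2$ and $b_v\ge0$ with $r^{b_v}\le d_v$, where the inequality is strict for mediators. Put $\lambda_b=\prod_vr^{b_v}/d_v$.*

*(a) There is a block instance with $k\ge\lambda_bw$, $km\ge\lambda_bp$ and $km/\eta\le D$. If some mediator is a parent of $R$, then $\eta$ can also be replaced by any smaller positive value.*

*(b) There is a block instance with $\eta=1$ and $\lambda_bc\le k\le D$.*

*If $r^{b_v}<d_v$ for all $v$, both instances have a null arm.*

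*Proof.* **Routes.** Let $\mathbf J$ be the set of mediators that are ancestors of $R$. Form an undirected graph $\mathcal H$ on the inputs and $\mathbf J$, joining two nodes if both belong to $\{z\}\cup Pa(z)$ for some $z\in\mathbf J$. For each edge, fix one such $z$ as its *witness*.

We claim that every vertex set $\mathbf W$ of $\mathcal H$ meeting all paths in $\mathcal H$ from the inputs to $Y$ is a separator. Suppose not, and take an active path as in $(\ast)$. Each of its colliders is a mediator that lies in $\mathbf W$ or has a descendant there, so it belongs to $\mathbf J$. Every other interior node is an ancestor of a collider or of $R$, so it too belongs to $\mathbf J$. Deleting the colliders and $R$ leaves a path in $\mathcal H$ from an input to $Y$ that avoids $\mathbf W$. This is a contradiction.

Take a largest family of paths in $\mathcal H$ from the inputs to $Y$ that uses each $v$ at most $b_v$ times. One-vertex paths are allowed. Shorten each path so that its first vertex is its only input and its last vertex is its only member of $Y$. Call these paths *routes*, and let $k$ be $r$ raised to the number of routes. By Menger's theorem and the claim, there is a separator $\mathbf W$ with
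$$k=\prod_{v\in\mathbf W}r^{b_v}\ge\lambda_bw.$$
By maximality, each input $v\in Y$ forms exactly $b_v$ one-vertex routes.

**Laws.** Identify $r^{b_v}$ values of node $v$ with the strings of $b_v$ digits in base $r$. Treat all its other values as an error symbol $\bot$. Give each route through $v$ its own digit of $v$.

The user features are independent uniform strings. The type consists of the initial digits of the routes that start in $\mathbf X$. An arm is null if one of its features is an ancestor of $R$ and equals $\bot$. Otherwise its class consists of the initial digits of the routes that start in $\mathbf A$.

Mediators outside $\mathbf J$ are constant. Each $z\in\mathbf J$ draws a uniform string and outputs it, except that it outputs $\bot$ in two cases:

1. Some parent of $z$ equals $\bot$.
2. Some route uses an edge witnessed by $z$, and the route's digits at the two ends of that edge differ. At $z$ itself, the drawn digit is used.

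Both conditions depend only on the parents of $z$ and its own noise. So these laws are compatible with $\mathcal G$.

**Verification.** Fix a non-null arm. Let $e$ be the total number of edges in the routes, which is also the number of mediator digits assigned to routes. With probability $\eta=r^{-e}$, all drawn digits along each route agree with its initial digit.

In that case no mediator outputs $\bot$. Then $Y$ shows the type and the class, and its unassigned digits are uniform. This defines the blocks, and $km=\prod_{v\in Y}r^{b_v}\ge\lambda_bp$.

In every other case some witness outputs $\bot$, and the symbol reaches $Y$ along a directed path. The symbol of a null arm reaches $Y$ in the same way.

The initial digits, the $e$ assigned mediator digits and the unassigned digits of $Y$ are all distinct. Hence $km/\eta\le\prod_vr^{b_v}\le D$. To lower $\eta$, let one mediator in $Y$ also output $\bot$ on an independent coin toss. This proves (a).

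For (b), apply Menger's theorem to directed paths in $\mathcal G$, which gives $k\ge\lambda_bc$. Each mediator now copies its route digits from its predecessors and draws the others uniformly. It still passes on $\bot$. Then $\eta=1$. ∎

### D.2 Two priors for one block

An *$(n,\varepsilon,L)$-pair with center $\theta$* consists of two priors on the reward law within a block, called *low* and *high*, with these properties.

* The mean reward over the block is almost surely $\theta-\varepsilon$ under low and $\theta+\varepsilon$ under high.
* For $n-1$ independent uniform values from the block, together with their rewards, the divergence $\mathrm{KL}(\text{low}\,\|\,\text{high})$ is at most $L/16$.

**Lemma 3.** *For all $m\ge1$ and $L\ge1$, there is an $(n,\varepsilon,L)$-pair of deterministic rewards with*
$$1\le n\le m,\qquad\varepsilon\le\tfrac18,\qquad\tfrac25\le\theta\le\tfrac12,\qquad n\varepsilon\ge\tfrac1{128}\min\{m,\sqrt{mL}\}.$$

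*Proof.* Let $M=\min\{m,\sqrt{mL}\}$ and $g=\lfloor M/8\rfloor$. If $g=0$, take $n=1$ and the constant rewards $\frac12\mp\frac18$.

Otherwise $m\ge8$. Give reward $1$ to a uniformly random set of $\lfloor m/2\rfloor\mp g$ values, and reward $0$ to the rest. Set $\theta=\lfloor m/2\rfloor/m$, $\varepsilon=g/m$ and $n=\lfloor m/8\rfloor+1$. Then $n\varepsilon\ge g/8\ge M/128$.

The sampled values have the same law under both priors, and at most $m/8$ of them are distinct. Their rewards form a sample without replacement. At each new value, the two conditional probabilities of reward $1$ differ by at most $16g/(7m)$, and the high one lies in $[\frac38,\frac57]$. By the chain rule, the divergence is at most
$$\frac m8\Big(\frac{16g}{7m}\Big)^2\frac{49}{10}=\frac{16g^2}{5m}\le\frac L{16}.\qquad∎$$

We combine the blocks by a *product prior*. Independently for each type, with probability $\frac12$ all its blocks are low. Otherwise one uniformly chosen block is high and the rest are low. Given these labels, the blocks are independent.

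Fix a type. Let $\mathbb P_0$ be the law of the run given that all its blocks are low, and $\mathbb P_l$ the law given that its block $l$ is high. Let $V_l$ count the rounds in which $Y$ falls in that block.

Draw a list of (value, reward) pairs for the block in advance, and let successive visits use successive pairs. An event $F\subseteq\{V_l<n\}$ of the run is determined by the first $n-1$ pairs and by independent randomness with the same law under both measures. So (1) gives
$$\mathbb P_0(F)\ge\tfrac12\quad\Longrightarrow\quad\mathbb P_l(F)\ge\tfrac14e^{-L/8}.\tag{4}$$

### D.3 From blocks to regret

**Lemma 4.** *Take a block instance with a null arm, and an $(n,\varepsilon,L)$-pair with $e^L\ge16$ and $\eta T\ge e^Lkn$. Set the reward to $\theta$ outside the blocks. Under the product prior, every algorithm has expected regret at least $kn\varepsilon/8$.*

*Proof.* Null arms have mean $\theta$, and the others have mean $\theta\pm\eta\varepsilon$. Fix a type. Call a round of this type *successful* if $Y$ falls in a block. When a null arm is played, call the round successful on an independent coin toss of bias $\eta$.

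Whatever the algorithm does, the number $H$ of successful rounds is binomial with mean
$$\bar H=\eta T/k_1\ge e^Lk_2n\ge16n.$$
Chebyshev's inequality gives $\mathbb P_0(H<\bar H/2)\le\frac14$. The expected regret from this type is at least
$$\sum_{l=1}^{k_2}\Big(\frac\varepsilon2\,\mathbb E_0V_l+\frac{\varepsilon}{2k_2}\,\mathbb E_l[H-V_l]\Big).$$
If $\mathbb P_0(V_l\ge n)\ge\frac14$, the first term of summand $l$ is at least $n\varepsilon/8$.

Otherwise the event $F=\{V_l<n,\ H\ge\bar H/2\}$ has $\mathbb P_0(F)\ge\frac12$. On $F$ we have $H-V_l\ge\bar H/4$. By (4), the second term is at least
$$\frac{\varepsilon}{2k_2}\cdot\frac{\bar H}4\cdot\frac{e^{-L/8}}4\ge\frac{n\varepsilon\,e^{7L/8}}{32}\ge\frac{n\varepsilon}8.$$
Summing over all $k$ blocks proves the lemma. ∎

*Proof of Theorem 2.* Take $r$ attaining $\lambda$, and $b_v=\lfloor\log_r(d_v-1)\rfloor$.

For the first term, use Lemma 2(a) and Lemma 3 with $L=\ln(T/D)$. Then $\eta T\ge kmT/D\ge e^Lkn$. Deterministic rewards are allowed at every noise level, so Lemma 4 gives
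$$\mathcal R_T^*\ge2^{-10}\min\{km,\sqrt{k\cdot km\cdot L}\}\ge2^{-10}\lambda\min\{p,\sqrt{wpL}\}.$$

For the second term, use Lemma 2(b) with $L=\ln16$ and $n=\lfloor T/(16k)\rfloor\ge T/(32k)$. Within a block, let the rewards be $\sigma$ times independent Bernoulli variables with mean $\frac12\mp\frac1{16\sqrt n}$. The divergence of $n-1$ samples is at most $17/256\le L/16$. So this is an $(n,\varepsilon,L)$-pair with $\varepsilon=\sigma/(16\sqrt n)$ and center $\sigma/2$. Lemma 4 gives
$$\mathcal R_T^*\ge\sigma k\sqrt n/128\ge2^{-10}\sigma\sqrt{kT}\ge2^{-10}\lambda\sigma\sqrt{cT}.\qquad∎$$

## Appendix E. Regret Bound of the Fair Algorithm

The exploration rounds are fair, since their discrepancy is at most $(1-\gamma)(\tau-\gamma)+\gamma\le\tau$ in absolute value.

Let $\nu^\circ$ be the law of $Y$ in Step 1, and $\omega^\circ$ the law of $\mathbf W$ in Step 2. First-order optimality of $\pi^Y$ gives $\sum_y\nu_\pi(y)/\nu_{\pi^Y}(y)\le p$, and likewise for $\pi^W$. Hence, for every $\pi$,
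$$\sum_y\frac{\nu_\pi(y)}{\nu^\circ(y)}\le\frac p\gamma,\qquad\sum_i\frac{\omega_\pi(i)}{\omega^\circ(i)}\le\frac w\gamma.\tag{5}$$

**Estimates.** Let $\mathcal U$ be the set of values of $Y$ not seen in Step 1. Put
$$u_i=Q(\mathcal U|i),\qquad\iota=\ln(2wT),\qquad e_i=\frac{\iota}{n\omega^\circ(i)},\qquad\delta_i=\min\{u_i,\,3\sqrt{u_ie_i}\}.$$
The only unknown part of $\theta_i$ is $\zeta_i=\sum_{y\in\mathcal U}Q(y|i)f(y)\in[0,u_i]$. If $u_i\le9e_i$, estimate it by $0$, with error at most $u_i=\delta_i$. Otherwise estimate it by
$$\frac1{n\omega^\circ(i)}\sum_{t\text{ in Step 2}}R_t\,\mathbf 1\{\mathbf W_t=i,\ Y_t\in\mathcal U\}.$$
Given $\mathcal U$, the summands are independent, with mean $\omega^\circ(i)\zeta_i$ and variance at most $\omega^\circ(i)u_i$. By Bernstein's inequality, the error is at most $\sqrt{2u_ie_i}+e_i\le\delta_i$, except with probability $1/(wT)$.

Adding the known part defines $\hat\theta_i$. The event $\mathcal E$ that $|\hat\theta_i-\theta_i|\le\delta_i$ for all $i$ has probability at least $1-1/T$.

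**Widths.** For a fixed policy $\pi$, (5) gives
$$\mathbb E\sum_i\omega_\pi(i)u_i=\sum_y\nu_\pi(y)(1-\nu^\circ(y))^n\le\sum_y\frac{\nu_\pi(y)}{n\nu^\circ(y)}\le\frac p{\gamma n}.$$
It also gives $\sum_i\omega_\pi(i)e_i\le w\iota/(\gamma n)$. By Cauchy–Schwarz,
$$\mathbb E\sum_i\omega_\pi(i)\delta_i\le\frac{\Gamma'}{\gamma n},\qquad\text{where }\Gamma'=\min\{p,3\sqrt{wp\iota}\}.$$
Apply this to $\pi^*$ and to the policy $x\mapsto\pi^*(\cdot|\bar x)$. Since $P(x)\le P(\bar x)/\rho$,
$$\mathbb E\sum_xP(x)\,\delta(x,\pi^*)\le\frac{2\Gamma'}{\rho\gamma n}.\tag{6}$$

**Step 4.** On $\mathcal E$, the errors of $\hat\mu(x,\pi)$ and $\hat\Delta(x,\pi)$ are at most $\delta(x,\pi)$. So every feasible pair $(\pi,\kappa)$ gives a fair mixture whose reward is at least the objective. This proves fairness.

Write $\delta^*=\delta(x,\pi^*)$. On $\mathcal E$ we have $|\hat\Delta(x,\pi^*)|+\delta^*\le\tau+2\delta^*$. Hence $\pi^*$ with $\kappa=\min\{1,2\delta^*/\gamma\}$ is feasible. Its objective falls short of the reward of $\pi^*$ by at most $\kappa+2\delta^*\le4\delta^*/\gamma$. By (6), the fair regret is at most
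$$2n+\frac{8T\Gamma'}{\rho\gamma^2n}+1.$$
This bound also holds if the horizon ends during exploration. Take $n=\lceil2\gamma^{-1}\sqrt{T\Gamma'/\rho}\,\rceil$. For $T\ge2w$ we have $\Gamma'\le3\sqrt2\,\Gamma_T$, and Theorem 3 follows. ∎

## Appendix F. Lower Bound under Counterfactual Fairness

**The instance.** Use Lemma 2(a) with $r=2$. Take $b_v=\lfloor\log_2d_v\rfloor$ for inputs and $b_v=\lfloor\log_2(d_v-1)\rfloor$ for mediators, so that $\lambda_b\ge2^{-N}$. Then $S$ is uniform and independent of the other user features, so $\rho=1$.

Take the pair from Lemma 3 with $L=1$, and set
$$\eta=\sqrt{kn/(T\varepsilon)}.$$
Since $n\le m$ and $n\varepsilon\ge\sqrt m/128$, we have $kn/\varepsilon\le128(km)^2$. Thus $\eta\le km/D$, and Lemma 2(a) permits this value.

Let $a_0$ be the first digit of an arm feature in $Y$, with $a_0=0$ if that feature is $\bot$. Both $S\in\{+,-\}$ and $a_0$ can always be read from $Y$, and both lie on one-vertex routes. So types have the form $(s,j)$ and classes have the form $(a_0,l)$. Define the reward by the following table.

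| | $a_0=0$ | $a_0=1$ |
|---|---|---|
| $S=+$ | $3/4$ | $1$ |
| $S=-$ | $3/4$ | $\theta$ outside the blocks; low or high inside |

There are $k/4$ unknown blocks, $k_2/2$ for each $j$. Draw them from the product prior, independently over $j$. An arm with $a_0=0$ has discrepancy zero, so it is a safe policy with $\gamma=\tau=\frac14$.

**Regret from one value of $j$.** The regret of a round is at least $-1$, and it is nonnegative when the round is fair. Replacing it by its positive part therefore raises the expected total by at most $1$. We bound the sum of the positive parts. Fix $j$, and define $\mathbb P_0$, $\mathbb P_l$ and $V_l$ for its unknown blocks as in Appendix D.2.

For type $(-,j)$, arms with $a_0=1$ have mean at most $\frac58$, so each play costs at least $\frac18$. Under $\mathbb P_0$ this contributes at least $\sum_l\mathbb E_0V_l/(8\eta)$.

For type $(+,j)$, a policy that chooses $a_0=1$ with probability $z$ earns $\frac34+\frac z4$. Put $d=1-\theta\in[\frac12,\frac35]$.

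* Under $\mathbb P_0$, all arms with $a_0=1$ have discrepancy at least $d$. Fairness then forces $z\le z_-=1/(4d)$.
* Under $\mathbb P_l$, it is fair to play class $(1,l)$ with probability $z_+=1/(4(d-\eta\varepsilon))\le\frac23$ and a safe arm otherwise. A round with $z\le z_-$ then has regret at least $(z_+-z_-)/4\ge\eta\varepsilon/6$.

**Contribution of one block.** If $\mathbb P_0(V_l\ge n)\ge\frac14$, block $l$ contributes at least $n/(64\eta)$, counting the prior weight $\frac12$ of $\mathbb P_0$.

Otherwise, let $F$ be the event that $V_l<n$, that type $(+,j)$ arrives at least $T/(2k_1)$ times, and that $z\le z_-$ at all these arrivals. Fairness and Chebyshev's inequality give
$$\mathbb P_0(F)\ge\frac34-\frac1T-\frac{4k_1}T\ge\frac12.$$
By (4), $\mathbb P_l(F)\ge\frac15$. The prior weight of $\mathbb P_l$ is $1/k_2$, so the block contributes at least
$$\frac1{k_2}\cdot\frac15\cdot\frac T{2k_1}\cdot\frac{\eta\varepsilon}6\ge\frac{T\eta\varepsilon}{64k}.$$

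**Conclusion.** Summing over the $k/4$ unknown blocks, the fair regret plus $1$ is at least
$$\frac1{256}\min\Big\{\frac{kn}\eta,\ T\eta\varepsilon\Big\}=\frac{\sqrt{Tkn\varepsilon}}{256}\ge2^{-12}\sqrt{Tk\sqrt m}.$$
Finally, $k\sqrt m=\sqrt{k\cdot km}\ge2^{-N}\sqrt{wp}$. This proves Theorem 4. ∎
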